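# How many harmonics does a monotone circuit need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits of monotone resistors and passive linear time-invariant elements are considered, driven by a periodic source through a unit resistor. Whenever a periodic response exists, the impedances at a finite set of harmonics are shown to determine it up to an error which does not depend on the circuit. For the mean current and zero-mean trigonometric polynomial inputs, the worst-case error is found exactly, and is approached by series/parallel circuits with two diodes. It follows that, for a sinusoidal input, no monotone discretization of the derivative on $\tau$ samples has worst-case error $o(1/\tau)$. Fourier collocation attains the order $1/\tau$ for every monotone RLC circuit whose continuous and discrete equations are solvable. For $d$ widely separated tones, every such discretization needs exponentially many samples in $d$ to guarantee a fixed small error.

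## I. Introduction

The steady state of a linear circuit is a finite computation. If the input contains $d$ tones, the impedances of the elements at those $d$ frequencies determine the response, however large or resonant the circuit may be. A single diode removes this property. It generates infinitely many harmonics, and the impedance which meets each of them acts back on all the others.

Chaffey and Sepulchre [1] proposed monotonicity as the property which keeps nonlinear circuits tractable. They compute the periodic response of a series/parallel circuit by sampling one period at $\tau$ points, replacing the derivative by a monotone matrix $D$, and applying a splitting algorithm. The choice of $D$ is left free, and the required size of $\tau$ is not quantified. Later work has enlarged the class of circuits for which splitting iterations converge [2], [3]. Every iteration on a sampled circuit handles $\tau$ numbers per element, so the size of $\tau$ limits what any improvement of the iteration can achieve.

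The error of harmonic truncation has a long history. Urabe [4] proved convergence near an isolated periodic solution of a smooth system, and Steyer and Kuether [5] treat smooth differential-algebraic equations. Bounds under slope restrictions appear in the work of Sandberg [6] and in the describing function literature [7]. Bachinger, Langer and Schöberl [8] analyze monotone eddy current problems. The constants in these results depend on the system, through its slopes, its smoothness or the conditioning of its linearization. We are not aware of an earlier bound which is uniform over monotone circuits, or of a matching lower bound.

This paper gives both. To a finite set $S$ of harmonics and an input $u$ we attach a number $\rho(S,u)$, defined by an extremal problem for nonnegative trigonometric polynomials. If two circuits with periodic responses differ only in their impedances outside $S\cup\{0\}$, their mean currents differ by at most $\rho(S,u)/2$. The main construction shows that this cannot be improved, for any $S$ and any zero-mean trigonometric polynomial $u$. For a sinusoid of unit RMS value and the first $N$ harmonics, the exact worst-case difference is
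$$\sin\frac{\pi}{2N+4}.$$

Several ingredients are classical. Page [9] compared the waveform of a monotone resistor with its own time shifts in order to bound harmonic generation, and averages of shifts underlie the Zames–Falb multipliers [10]. We compare shifts of two *different* circuits, in the manner of Kružkov's doubling of variables [11], with a band-limited kernel. The extremal kernel for a sinusoid is Fejér's [12], and the duality we use is familiar in the theory of nonnegative cosine polynomials [13]. Flattening a waveform with harmonic traps is the principle of the class-F amplifier [14], [15].

Section II motivates the problem, and Section III fixes the circuit model. Section IV states the main theorem and proves the upper bound. Section V constructs the extremal circuits. The last two technical sections apply the theorem, to discretizations of the derivative in Section VI and to multi-tone inputs in Section VII.

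## II. Motivating example

Apply $u=\sqrt2\sin t$ to a unit resistor in series with an inductor $L$ and a capacitor $1/L$. The circuit is resonant, and the current is $u$. The backward difference used in [1] replaces the eigenvalue $j=\sqrt{-1}$ of the derivative by a number $\lambda\neq\pm j$. The discretized impedance $1+L(\lambda+1/\lambda)$ then grows without bound with $L$, and the computed current tends to zero. No fixed number of samples serves for every $L$.

For a linear circuit, the remedy is to differentiate the input frequency exactly. This does not suffice when diodes are present. A diode exposed to the voltage $\cos t$ needs a reverse bias of $1$ to remain blocked. If an LC tank tuned to the third harmonic is placed in series with it, the diode voltage may take the form $\cos t-\frac16\cos 3t$, and a bias of $\sqrt3/2$ is enough. The tank has this effect however narrow its resonance, so it can be nearly invisible at all other frequencies. The question is how much such hidden elements can change the response.

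## III. Monotone circuits on periodic signals

### A. Signals

The period is normalized to $2\pi$. For a real periodic signal $f$, we write $\bar f$ for its mean, $\hat f_k$ for its Fourier coefficients, and $T_sf=f(\cdot-s)$ for its shifts. The space $L_2$ has inner product $\langle f,g\rangle=\overline{fg}$, so $\|f\|$ is the RMS value. Convolution is $K*f=\frac1{2\pi}\int_0^{2\pi}K(s)T_sf\,ds$.

### B. Circuits

A *circuit* is a finite graph with one port, each of whose branches is of one of two kinds.

- A *resistor* is a maximal monotone relation on $\mathbb R$, imposed on $(i(t),v(t))$ for almost every $t$.
- A *linear element* is a sequence of impedances $Z_k$, $k\ge0$, each infinite or with nonnegative real part, where $Z_0\in[0,\infty]$. Its law is $\hat v_k=Z_k\hat i_k$, read as $\hat i_k=0$ when $Z_k=\infty$.

An *RLC circuit* is one whose linear elements are inductors, $Z_k=jkL$, and capacitors, $Z_k=1/(jkC)$, with $L,C>0$. This includes the series/parallel RLC circuits of [1] with monotone resistors and linear time-invariant storage elements.

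The port is driven by a source $u$ through a unit resistor, so the port variables satisfy
$$i+v=u.$$
Any other positive source resistance reduces to this case by scaling. In the terminology of [1], we are computing the resolvent of the one-port.

A *trajectory* is a family of branch currents and voltages in $L_2$ which satisfies Kirchhoff's laws, the branch laws and the source equation. Its port current is the *response*. By Tellegen's theorem, any currents obeying the current law and any voltages obeying the voltage law satisfy $\sum_e\langle i_e,v_e\rangle=\langle i,v\rangle$. Applied to the difference of two trajectories with the same input, this gives $-\|\Delta i\|^2\ge0$, so the response is unique.

Our upper bounds assume that a trajectory exists; see [1, Thm. 2] for a sufficient condition. For the lower bounds, trajectories are constructed explicitly.

**Definition 1.** A *two-diode circuit* is a series/parallel interconnection of finitely many inductors and capacitors and two copies, in either orientation, of a resistor
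$$i=I_s\Big(\big(1+\tfrac{v}{mV_T}\big)^m-1\Big),\qquad I_s,V_T>0,\quad m\text{ odd}.\tag{1}$$

The law (1) is strictly increasing and passes through the origin. It is a polynomial approximation of the Shockley law.

## IV. What a set of harmonics determines

Throughout, $S$ is a finite set of positive integers.

**Definition 2.** Two circuits *agree on $S$* if they have the same graph and the same resistors, and corresponding linear elements have the same $Z_k$ for all $k\in S\cup\{0\}$.

**Definition 3.** Let $\mathcal K(S)$ be the set of nonnegative functions of the form $K(t)=1+2\sum_{k\in S}\hat K_k\cos kt$. For $u\in L_2$, define $\rho(S,u)\ge0$ by
$$\rho(S,u)^2=\min_{K\in\mathcal K(S)}\frac1{2\pi}\int_0^{2\pi}K(s)\,\|u-T_su\|^2\,ds.\tag{2}$$

Nonnegativity gives $|\hat K_k|\le1$, so the minimum is attained. The quantity being minimized equals $2\sum_{k\in\mathbb Z}(1-\hat K_k)|\hat u_k|^2$.

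**Theorem 1.**

1. *If two circuits agree on $S$ and have responses $i$ and $i'$ to an input $u\in L_2$, then*
$$|\bar i-\bar i'|\le\tfrac12\rho(S,u),\qquad \|i-i'\|\le\tfrac1{\sqrt2}\rho(S,u).$$
2. *Let $u$ be a trigonometric polynomial with zero mean, and let $0<\alpha<\rho(S,u)/4$. There are two-diode circuits $\mathcal C_+$ and $\mathcal C_-$ which agree on $S$, and whose responses to $u$ exist and have means $a$ and $-a$, where $a>\alpha$.*

For these inputs, the first bound is therefore exact, and the second is exact to within a factor $\sqrt2$. No slope, time constant or element count enters either bound. A method which knows the graph and the resistors, but sees the linear elements only on $S\cup\{0\}$, cannot distinguish $\mathcal C_+$ from $\mathcal C_-$. Its worst-case error is at least $\rho(S,u)/4$.

**Example 1.** Suppose the frequencies of $u$ lie in $S\cup\{0\}$. Harmonic balance restricts the branch voltages to these frequencies and discards the other harmonics of the resistor currents. This amounts to placing across each resistor a linear element which is open on $S\cup\{0\}$ and short elsewhere. The original circuit is recovered by making these elements open at every harmonic. The two circuits agree on $S$, so whenever both have trajectories, the error of harmonic balance is at most $\rho(S,u)/\sqrt2$.

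Before proving the theorem, we evaluate $\rho$ in the basic case. Fejér's theorem [12] states that the maximum of $\hat K_1$ over $\mathcal K(\{1,\dots,N\})$ is $\cos\frac{\pi}{N+2}$, and that it is attained by
$$K(t)=\Big|\sum_{l=0}^Nc_le^{jlt}\Big|^2,\qquad c_l=\sqrt{\tfrac2{N+2}}\,\sin\frac{(l+1)\pi}{N+2}.\tag{3}$$
All Fourier coefficients of this kernel are nonnegative.

**Proposition 1.** *If $u$ has derivative $\dot u\in L_2$, the kernel (3) gives*
$$\rho(\{1,\dots,N\},u)\le2\sin\Big(\frac\pi{2N+4}\Big)\|\dot u\|.$$
*For $u=\sqrt2\sin t$, equality holds, and every $S$ satisfies $\rho(S,u)\ge2\sin\frac{\pi}{4|S|+4}$.*

*Proof.* Since $1-\cos ks\le k^2(1-\cos s)$, we have $1-\hat K_k\le k^2(1-\hat K_1)$. The integral in (2) is thus at most $2(1-\hat K_1)\|\dot u\|^2$, with equality for $u=\sqrt2\sin t$. Fejér's theorem gives the first two claims.

For the last claim, choose a positive integer $\kappa\le|S|+1$ outside $S$, and let $K\in\mathcal K(S)$. The functions $e^{jlt}$ are unit vectors in $L_2(K\,dt/2\pi)$, regarded as a real Hilbert space. Consecutive ones make the angle $\arccos\hat K_1$, and those with $l=0$ and $l=\kappa$ are orthogonal. The triangle inequality for angles gives $\hat K_1\le\cos\frac\pi{2\kappa}$. ∎

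*Proof of Theorem 1, part 1.* Let $K$ attain the minimum in (2). For a branch carrying $(i_e,v_e)$ in one circuit and $(i_e',v_e')$ in the other, define
$$\begin{aligned}Q_e&=\frac1{2\pi}\int_0^{2\pi}K(s)\,\langle i_e-T_si_e',\,v_e-T_sv_e'\rangle\,ds\\&=\langle i_e,v_e\rangle+\langle i_e',v_e'\rangle-\langle i_e,K*v_e'\rangle-\langle K*i_e',v_e\rangle.\end{aligned}\tag{4}$$
For a resistor, the integrand is nonnegative by monotonicity.

For a linear element, expand (4) by Parseval's identity. The terms $k$ and $-k$ are equal, so take $k\ge0$. If $k\notin S\cup\{0\}$, then $\hat K_k=0$. The cross terms vanish, and the other two are nonnegative because each element is passive. If $k\in S\cup\{0\}$, both elements have the same $Z_k$. The term is zero when $Z_k=\infty$, and otherwise equals
$$\operatorname{Re}Z_k\,\Big(|\hat i_{e,k}|^2+|\hat i'_{e,k}|^2-2\hat K_k\operatorname{Re}\big(\hat i_{e,k}^{\,*}\,\hat i'_{e,k}\big)\Big)\ge0.$$
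Hence $Q_e\ge0$ on every branch. By Tellegen's theorem, the same expression $Q$, formed at the port, is nonnegative.

Introduce the reflected wave $b=v-i$ and the form
$$\begin{aligned}E(f,g)&=\frac1{2\pi}\int_0^{2\pi}K(s)\|f-T_sg\|^2ds\\&=\sum_{k\in\mathbb Z}\Big(\tfrac{1+\hat K_k}2|\hat f_k-\hat g_k|^2+\tfrac{1-\hat K_k}2|\hat f_k+\hat g_k|^2\Big).\end{aligned}\tag{5}$$
Polarization gives $4Q=E(i+v,i'+v')-E(b,b')$. Therefore
$$E(b,b')\le E(i+v,\,i'+v').\tag{6}$$
The right side is $\rho^2$, where $\rho=\rho(S,u)$. Every term of (5) is nonnegative, and the term $k=0$ of $E(b,b')$ is $(\bar b-\bar b')^2=4(\bar i-\bar i')^2$. This proves the first bound.

Inequality (6) also applies to each circuit paired with itself. Consequently,
$$\begin{aligned}4\rho^2&\ge2E(b,b')+E(b,b)+E(b',b')\\&=4\|b\|^2+4\|b'\|^2-2\langle b+b',K*(b+b')\rangle\\&\ge2\|b-b'\|^2=8\|i-i'\|^2.\qquad∎\end{aligned}$$

## V. Two diodes attain the bound

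The extremal circuit is a balanced detector. Two opposed diodes carry the same mean current, and a matched filter presents the autocorrelation of the input to both. One diode conducts in short pulses at the peaks of this waveform. The other is protected by traps at harmonics outside $S$, and stays almost blocked at a smaller bias. The difference between the two biases drives a mean current through the source. Moving the traps to the other diode reverses that current.

### A. Two lemmas

Let $u$ be as in part 2 of Theorem 1, and let
$$r(t)=\langle u,T_tu\rangle=\sum_k|\hat u_k|^2e^{jkt}.$$
Then $\|u-T_su\|^2=2(r(0)-r(s))$. The first lemma shows how far harmonics outside $S$ can lower the peak of $r$.

**Lemma 1.** *If $0<\delta<\rho(S,u)^2/2$, there are a finite set $F$ of positive integers, disjoint from $S$, and $p_0\in\operatorname{span}\{\cos kt:k\in F\}$ such that $\max(\delta+r+p_0)<r(0)$.*

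*Proof.* Work in the space of even continuous periodic functions, and let $\mathcal P$ be the span of the $\cos kt$ with $k\ge1$ and $k\notin S$. If the claim fails, $r+\mathcal P$ does not meet the open convex set $\mathcal O=\{f:\max f<r(0)-\delta\}$. The Hahn–Banach theorem then gives a nonzero even measure $\mu$ such that
$$\int f\,d\mu\le\int(r+p)\,d\mu\qquad\text{for all }f\in\mathcal O,\ p\in\mathcal P.$$
This measure annihilates $\mathcal P$. It is nonnegative, since $\mathcal O$ is closed under subtraction of nonnegative functions. After normalization, it is therefore $K\,dt/2\pi$ for some $K\in\mathcal K(S)$. Taking $f$ constant gives $\langle K,r\rangle\ge r(0)-\delta$. Hence $\rho(S,u)^2\le2\delta$, a contradiction. ∎

A *tank* is an inductor in parallel with a capacitor. A *reactance* is a series connection of tanks and at most one capacitor, the empty connection being a wire. We use the following form of Foster's theorem [16]. If $0<\xi_0<\zeta_1<\xi_1<\dots<\zeta_n<\xi_n$, then
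$$Z(s)=s\prod_{l=1}^n(s^2+\zeta_l^2)\Big/\prod_{l=0}^n(s^2+\xi_l^2)$$
is the impedance of a series connection of tanks, and $Z(j\omega)/j$ increases between its poles.

**Lemma 2.** *Let $Z_0\in\{0,\infty\}$ and $Z_1,\dots,Z_n\in j\mathbb R\cup\{\infty\}$. There is a reactance with $Z(jk)=Z_k$ for $0\le k\le n$. Its poles, other than those prescribed, may be chosen to avoid any given finite set.*

*Proof.* Choose pole frequencies $\xi_l\in(l+\frac14,l+\frac34)$, $0\le l\le n$, with $\pm j\xi_l$ outside the given set. Fix $k\in\{1,\dots,n\}$, and place zeros at the frequencies $0,\dots,n$ other than $k$. Complete this to an interlacing pattern in one of three ways: add a zero at $k-\frac14$; add a zero at $k+\frac14$; or add both, with a pole at $k$.

The resulting reactances vanish at $jl$ for all $l\in\{0,\dots,n\}\setminus\{k\}$. Their values at $jk$ are, respectively, a positive multiple of $j$, a negative multiple of $j$, and $\infty$. A nonnegative combination of these functions solves the problem when $Z_0=0$. When $Z_0=\infty$, interpolate the values $Z_k-1/(jk)$ and add a unit capacitor. ∎

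### B. Proof of Theorem 1, part 2

**Waveforms.** Let $U=\{k\ge1:\hat u_k\ne0\}$. Fix $\delta$ with $8\alpha^2<\delta<\rho(S,u)^2/2$, and take $F$ and $p_0$ from Lemma 1. Choose a constant $B$ such that $B+r$ and $B+\delta+r+p_0$ are positive. Then
$$\gamma:=\max(B+\delta+r+p_0)<B+r(0).$$
For odd $m$, let $p$ minimize the mean of $(B+\delta+r+p)^{m+1}$ over $\operatorname{span}\{\cos kt:k\in F\}$. Set
$$y_1=B+r,\qquad y_2=B+\delta+r+p.$$
The function $y_2^m$ is even, so stationarity of $p$ gives
$$\widehat{(y_2^m)}_k=0\qquad(k\in F).\tag{7}$$
Minimality of $p$ and Hölder's inequality give $\overline{|y_2|^m}\le\gamma^m$. Define
$$g=y_1^m+y_2^m,\qquad G=\overline{y_1^m+|y_2|^m},\qquad H=\overline{y_1^m-y_2^m}.$$
The coefficients $\hat g_k$ are real and at most $G$.

As $m\to\infty$, we have $\gamma^m/\overline{y_1^m}\to0$. Moreover, the probability density $y_1^m/\overline{y_1^m}$ concentrates on the maximizers of $r$, where $\cos kt=1$ for every $k\in U$. Hence $H/G\to1$, and $\hat g_k/G\to1$ for $k\in U\cup\{0\}$. Fix $m$ so large that $H$ and these $\hat g_k$ are positive, and
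$$a:=\sqrt{\frac{\delta H}{8G}}>\alpha.$$

**Diodes.** Put $V=a/\delta$, $A=2a/H$ and $y_0=(\hat g_0/2)^{1/m}$. Then $AV=1/(4G)$. The diode law is
$$i=A\big((y_0+v/V)^m-y_0^m\big),$$
which has the form (1). For $h=1,2$, it is satisfied by the current $x_h=A(y_h^m-y_0^m)$ and the voltage $q_h=V(y_h-y_0)$. The means of these signals obey
$$\bar x_1=a,\qquad\bar x_2=-a,\qquad\bar q_1-\bar q_2=-V\delta=-a.\tag{8}$$

**Cells.** Let $n$ exceed every element of $S\cup F\cup U$ and the degrees of $y_1^m$ and $y_2^m$. All signals below are trigonometric polynomials of degree at most $n$. It is therefore enough to prescribe impedances for $0\le k\le n$, and Lemma 2 realizes them by reactances. The signals inside a reactance are then trigonometric polynomials as well. At a prescribed pole, the voltage appears across the resonant tank, or across the capacitor when $k=0$.

Let $z_k$, $k\in U$, be nonzero real numbers to be chosen below, and put $z_k=0$ for $k\notin U$. Connect in series two cells, indexed by $\sigma=\pm1$. Cell $\sigma$ consists of a reactance $P_\sigma$ in parallel with the series connection of a reactance $X_\sigma$ and a diode. The diode points forward for $\sigma=1$ and backward for $\sigma=-1$. The impedances are
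$$P_\sigma(0)=\infty,\qquad X_\sigma(0)=0,\qquad X_\sigma(jk)=-P_\sigma(jk)=j\sigma z_k\quad(1\le k\le n).$$

The *trap* is a reactance $W$ with $W(jk)=\infty$ for $k\in F$, and $W(jk)=0$ for all other $0\le k\le n$. In $\mathcal C_+$ it is placed in series with $X_{-1}$, and in $\mathcal C_-$ it is placed in series with $X_{1}$. This is the only difference between the two circuits. Since $F$ and $S$ are disjoint, they agree on $S$.

Assign $(x_1,q_1)$ to the diode without the trap and $(x_2,q_2)$ to the diode with the trap, each in its own orientation. Give the trap the voltage $-Vp$, in the orientation of its diode. The law of the trap holds, because its current vanishes on $F$ by (7) and its voltage vanishes off $F$. In each cell, the diode and any trap together carry the voltage $Vr$ plus a constant, in the orientation of the diode.

Let $x\in\{x_1,x_2\}$ be the diode current of cell $\sigma$. At a harmonic $k\ge1$, the series arm of the cell carries the current $\sigma\hat x_k$, and the voltage across the cell is
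$$jz_k\hat x_k+\sigma V\hat r_k.\tag{9}$$
We now check that the two cells carry the same current $J$, and compute their total voltage $w$.

- If $k\in U$, dividing (9) by $-j\sigma z_k$ shows that $P_\sigma$ carries the current $-\sigma\hat x_k+jV\hat r_k/z_k$. The cell currents therefore coincide, and
$$\hat J_k=jV\hat r_k/z_k,\qquad\hat w_k=jz_kA\hat g_k.\tag{10}$$
- If $1\le k\le n$ and $k\notin U$, then (9) vanishes. The element $P_\sigma$ is a short circuit, and we give it the current $-\sigma\hat x_k$. Thus $\hat J_k=\hat w_k=0$.
- If $k=0$, then $P_\sigma$ is open and $X_\sigma$ is short. By (8), both cells of $\mathcal C_\pm$ carry the mean current $\bar J=\pm a$, and $\bar w=\mp a$.

**Matching the source.** Let $k\in U$. By (10),
$$\hat J_k+\hat w_k=j\big(V\hat r_k/z_k+z_kA\hat g_k\big).$$
As $z_k$ varies, the modulus of this number takes every value from
$$2\sqrt{AV\hat r_k\hat g_k}=|\hat u_k|\sqrt{\hat g_k/G}\le|\hat u_k|$$
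upwards. Reversing the sign of $z_k$ reverses its sign. We may therefore choose $z_k$ so that
$$\hat u_k=e^{j\phi_k}(\hat J_k+\hat w_k),\qquad|\phi_k|\le\pi/2.\tag{11}$$
For all other $k\ge0$, both $\hat u_k$ and $\hat J_k+\hat w_k$ vanish, and (11) holds with $\phi_k=0$. These choices are the same for $\mathcal C_+$ and $\mathcal C_-$.

Finally, connect the cells to the port through a T-section of reactances. At harmonic $k$, its two series arms have impedance $j\tan(\phi_k/2)$, and its shunt arm has impedance $1/(j\sin\phi_k)$, read as $\infty$ when $\phi_k=0$. The circuit remains series/parallel. Kirchhoff's laws give
$$\begin{pmatrix}\hat v_k\\\hat i_k\end{pmatrix}=\begin{pmatrix}\cos\phi_k&j\sin\phi_k\\j\sin\phi_k&\cos\phi_k\end{pmatrix}\begin{pmatrix}\hat w_k\\\hat J_k\end{pmatrix}.$$
By (11), $i+v=u$. We have constructed an exact trajectory of $\mathcal C_\pm$, and its port current has mean $\pm a$. ∎

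**Remark 1.** If arbitrary linear elements and resistors are allowed, the lower bound also holds for deterministic methods which choose $N$ harmonics adaptively. Let $\rho_N=\inf_{|S|\le N}\rho(S,u)$, and fix $8\alpha^2<\delta<\delta'<\rho_N^2/2$.

In the construction, take $B=0$ and replace $y^m$ by $f(y)=\max(y-\gamma,0)$. Choose $\gamma\in(r(0)-\delta'+\delta,\,r(0))$ so close to $r(0)$ that $f(r)$ has positive Fourier coefficients on $U$. For any $S$ with $|S|\le N$, Lemma 1 applied to $\delta'$ supplies a $p$ for which $f(y_2)=0$. Then $g=f(r)$ and $G=H=\hat g_0$. We set $y_0=\gamma+\hat g_0/2$ and prescribe the impedances at all $k$. The verification above is unchanged, and only the trap depends on $S$.

Answer each query as if there were no trap, and afterwards choose the trap for the set of harmonics queried. Both positions of the trap are consistent with the answers, so the worst-case error is at least $\rho_N/4$.

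## VI. Discretization of the derivative

We return to the method of [1]. A *monotone discretization* consists of a real $\tau\times\tau$ matrix $D$ with $D+D^\top\succeq0$, a vector $\mathbf u\in\mathbb R^\tau$ which represents the input, and a linear functional $\ell$ which estimates the mean of a signal from its samples. These may depend on $u$, but not on the circuit.

A discretized RLC circuit has signals in $\mathbb R^\tau$. Kirchhoff's laws and the resistor laws hold at each sample. Inductors obey $\mathbf v=LD\mathbf i$, capacitors obey $\mathbf i=CD\mathbf v$, and $\mathbf i+\mathbf v=\mathbf u$ at the port. Define
$$S_D=\{k\in\{1,2,\dots\}: jk\text{ is an eigenvalue of }D\}.$$
Since $D$ is real, $2|S_D|\le\tau$.

*Fourier collocation* uses $\tau=2N+1$ equally spaced points $t_l$, and the skew-symmetric matrix $D$ which differentiates trigonometric polynomials of degree $N$ exactly. The vector $\mathbf u$ consists of the samples of $\Pi_Nu$, the Fourier partial sum of degree $N$.

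**Theorem 2.**

1. *Fix a zero-mean trigonometric polynomial $u$, a monotone discretization, and $0<\alpha<\rho(S_D,u)/4$. There is a two-diode circuit with a response $i$ to $u$ whose discretization either has no solution, or has a port current $\mathbf i$ with $|\ell(\mathbf i)-\bar i|>\alpha$.*
2. *Let $\dot u\in L_2$. Suppose that an RLC circuit has a response $i$ to $u$, and that its Fourier collocation equations have a solution. The trigonometric interpolant $i'$ of the discrete port current satisfies*
$$\|i-i'\|\le\sqrt2\,\sin\Big(\frac\pi{\tau+3}\Big)\|\dot u\|.$$

For $u=\sqrt2\sin t$, part 1 and Proposition 1 show that every monotone discretization has worst-case error at least
$$\frac12\sin\frac{\pi}{2\tau+4}.$$
The bound for Fourier collocation is within a factor $4\sqrt2$ of this value.

Part 1 also shows that a high order of consistency does not give a uniform guarantee: the matrix $D$ must reproduce eigenvalues of the derivative exactly. The backward difference has no nonzero imaginary eigenvalue, so $S_D$ is empty and $\rho(S_D,u)=\sqrt2\|u\|$ for every $\tau$.

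*Proof of part 1.* Construct $\mathcal C_\pm$ for $S=S_D$. The prescribed poles $\pm jk$, $k\in F$, of the trap are not eigenvalues of $D$. By Lemma 2, we may arrange that none of its poles is. Replace $W$ by $\eta W$, where $\eta>0$. The continuous responses are unchanged, and their means are still $\pm a$.

A discretized tank has the law $\mathbf v=LD(I+LCD^2)^{-1}\mathbf i$. The discretized trap therefore has the law $\mathbf v=\eta W(D)\mathbf i$. If either discretized circuit has no solution for some $\eta$, we are done. Suppose that both have solutions for all $\eta$.

Every discrete branch is monotone on $\mathbb R^\tau$ and contains the origin, so it absorbs nonnegative power. By Tellegen's theorem, each diode absorbs at most $\mathbf i^\top(\mathbf u-\mathbf i)\le|\mathbf u|^2/4$. On the graph of (1), $iv\ge0$, and $iv\to\infty$ as $|i|\to\infty$. The diode currents are thus bounded uniformly in $\eta$, and the trap voltages are $O(\eta)$.

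Regard the two positions of the trap as two branches, each of which is a trap in one circuit and a wire in the other. Tellegen's theorem for the difference of the two solutions reads
$$-|\Delta\mathbf i|^2=\sum_e\Delta\mathbf i_e^\top\Delta\mathbf v_e.$$
The two trap terms are $O(\eta)$, and all the others are nonnegative. Hence $\Delta\mathbf i\to0$ as $\eta\to0$. For small $\eta$, the two estimates differ by less than $2(a-\alpha)$, while the true means differ by $2a$. One estimate is therefore in error by more than $\alpha$. ∎

*Proof of part 2.* Let $(i_e',v_e')$ be the interpolants of degree $N$ of the discrete branch signals. They satisfy Kirchhoff's laws and the inductor and capacitor laws exactly, and $i'+v'=\Pi_Nu$. They satisfy the resistor laws at the points $t_l$.

Let $K$ be the kernel (3), and define $Q_e$ by (4). For inductors and capacitors, $Q_e\ge0$ as before. Averaging over the points $t_l$ gives the exact mean of any trigonometric polynomial of degree at most $2N$. Expanding the product below therefore shows that, for a resistor,
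$$Q_e=\frac1\tau\sum_l\frac1{2\pi}\int_0^{2\pi}K(t-t_l)\big(i_e(t)-i_e'(t_l)\big)\big(v_e(t)-v_e'(t_l)\big)\,dt\ge0.$$
Thus (6) holds, and
$$E(b,b')\le E(u,\Pi_Nu)=E(u,u)-\|u-\Pi_Nu\|^2.$$

For $|k|\le N$, we have $\hat K_k\ge0$, so the $k$th term of $E(b,b')$ is at least $\frac12|\hat b_k-\hat b_k'|^2=2|\hat i_k-\hat i_k'|^2$. For $|k|>N$, that term is $|\hat b_k|^2$, and
$$2|\hat i_k-\hat i_k'|^2=\tfrac12|\hat u_k-\hat b_k|^2\le|\hat u_k|^2+|\hat b_k|^2.$$
Summing over $k$ gives
$$2\|i-i'\|^2\le E(b,b')+\|u-\Pi_Nu\|^2\le E(u,u)\le4\sin^2\Big(\frac\pi{2N+4}\Big)\|\dot u\|^2,$$
where the last step is the estimate of Proposition 1. Finally, $2N+4=\tau+3$. ∎

## VII. Multi-tone inputs

Consider an input of unit RMS value, shared equally between $d$ distinct positive integer frequencies:
$$u=\sqrt{2/d}\,\sum_{h=1}^d\sin\omega_ht.$$
A linear circuit requires $d$ frequencies. The number which a monotone circuit requires can still be bounded independently of the $\omega_h$, but it is exponential in $d$.

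**Theorem 3.** *Let $0<\varepsilon\le1$.*

1. *For any choice of the $\omega_h$, there is a set $S$ with $\rho(S,u)\le\varepsilon$ and $2|S|+1\le(2\pi/\varepsilon)^d$.*
2. *Let $\omega_h=\Omega^{h-1}$, where the integer $\Omega$ is sufficiently large in terms of $d$ and $\varepsilon$. Every $S$ with $\rho(S,u)\le\varepsilon$ satisfies $2|S|+1\ge(0.96/\varepsilon)^d$.*

*Proof.* For part 1, put $N=\lceil\pi/\varepsilon\rceil-2$ and take the $c_l$ from (3). For each integer $x$, define $\tilde c_x\ge0$ by
$$\tilde c_x^2=\sum_{\substack{0\le l_1,\dots,l_d\le N\\l_1\omega_1+\dots+l_d\omega_d=x}}c_{l_1}^2\cdots c_{l_d}^2.$$
The kernel $K=|\sum_x\tilde c_xe^{jxt}|^2$ is even and nonnegative, and has mean one. Its frequencies lie in the symmetric set $\{\sum_hk_h\omega_h:|k_h|\le N\}$, which has at most $(2N+1)^d\le(2\pi/\varepsilon)^d$ elements. Let $S$ consist of the positive elements of this set. The Cauchy–Schwarz inequality, applied for each $x$, gives
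$$\hat K_{\omega_h}=\sum_x\tilde c_x\tilde c_{x+\omega_h}\ge\sum_{l=0}^{N-1}c_lc_{l+1}=\cos\frac\pi{N+2}.$$
Hence $\rho(S,u)\le2\sin\frac\pi{2N+4}\le\varepsilon$.

For part 2, note that $\|u-T_su\|^2=\frac4d\sum_h\sin^2(\omega_hs/2)$, and put $\psi(\theta)=\exp(-2\sin^2(\theta/2)/\varepsilon^2)$. Let $K$ attain the minimum in (2). Jensen's inequality and the bound $K\le2|S|+1$ give
$$\begin{aligned}e^{-d/2}&\le\frac1{2\pi}\int_0^{2\pi}K(s)\exp\Big(-\frac{d\,\|u-T_su\|^2}{2\varepsilon^2}\Big)ds\\&\le(2|S|+1)\,\frac1{2\pi}\int_0^{2\pi}\prod_{h=1}^d\psi(\Omega^{h-1}s)\,ds.\end{aligned}$$
As $\Omega\to\infty$, the mean of the product tends to $\bar\psi^{\,d}$. Indeed, equality holds for large $\Omega$ when $\psi$ is replaced by a trigonometric polynomial, and the limit follows by uniform approximation.

Since $|\sin(\theta/2)|\ge|\theta|/\pi$ on $[-\pi,\pi]$, comparison with a Gaussian integral gives $\bar\psi<\varepsilon\sqrt{\pi/8}$. For all $\Omega$ beyond a threshold which does not depend on $S$, we conclude that
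$$2|S|+1\ge\Big(\frac1\varepsilon\sqrt{\frac8{\pi e}}\Big)^d\ge\Big(\frac{0.96}\varepsilon\Big)^d.\qquad∎$$

Combining Theorem 2 with Theorem 3, applied with $4\varepsilon$ in place of $\varepsilon$, gives the following limit on the method of [1].

**Corollary 1.** *Let $0<\varepsilon<0.24$, and let $\omega_h=\Omega^{h-1}$ with $\Omega$ sufficiently large in terms of $d$ and $\varepsilon$. A monotone discretization which computes the mean current to within $\varepsilon$, for every two-diode circuit with a response to $u$, has*
$$\tau\ge(0.24/\varepsilon)^d-1.$$

## VIII. Conclusions

Monotone circuits retain a quantitative form of frequency response analysis. Finitely many harmonics determine the periodic response to an accuracy which depends only on the input and the harmonics chosen. For the mean current and zero-mean trigonometric polynomial inputs, that accuracy is given exactly by the extremal problem (2), and series/parallel circuits with two diodes approach the worst case. An error $\varepsilon$ costs on the order of $1/\varepsilon$ harmonics for one tone, and $(\Theta(1/\varepsilon))^d$ harmonics for $d$ widely separated tones.

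The lower bounds concern methods which sample the impedances, or which fix a discretization of the derivative independently of the circuit. They do not apply to arbitrary algorithms with access to the component values. The extremal circuits depend on the method, so faster convergence for a fixed smooth circuit is not excluded. Two constants remain to be determined: the worst-case error of the whole waveform, known here to within a factor $\sqrt2$, and the least value of $\rho$ for a sinusoid over all sets of $N$ harmonics, known here to within a factor $2$.

## References

[1] T. Chaffey and R. Sepulchre, "Monotone one-port circuits," arXiv:2111.15407.

[2] H. Qu, Y. Wu and T. Chaffey, "Splitting compositions of monotone operators," arXiv:2610.39480.

[3] R. Alizadeh, T. Chaffey, D. Liao-McPherson and A. Padoan, "Simulating nonlinear resistive networks using a behavioral splitting," arXiv:2611.10361.

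[4] M. Urabe, "Galerkin's procedure for nonlinear periodic systems," *Arch. Rational Mech. Anal.*, vol. 20, 1965.

[5] A. Steyer and R. J. Kuether, "Convergence of the harmonic balance method for smooth Hilbert space valued differential-algebraic equations," arXiv:2111.12620.

[6] I. W. Sandberg, "On truncation techniques in the approximate analysis of periodically time-varying nonlinear networks," *IEEE Trans. Circuit Theory*, vol. 11, 1964.

[7] A. R. Bergen, L. O. Chua, A. I. Mees and E. W. Szeto, "Error bounds for general describing function problems," Memorandum UCB/ERL M81/55, 1981.

[8] F. Bachinger, U. Langer and J. Schöberl, "Numerical analysis of nonlinear multiharmonic eddy current problems," *Numer. Math.*, vol. 100, 2005.

[9] C. H. Page, "Frequency conversion with positive nonlinear resistors," *J. Res. Nat. Bur. Standards*, vol. 56, 1956.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

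[11] S. N. Kružkov, "First order quasilinear equations in several independent variables," *Math. USSR-Sb.*, vol. 10, 1970.

[12] L. Fejér, "Über trigonometrische Polynome," *J. Reine Angew. Math.*, vol. 146, 1916.

[13] Sz. Gy. Révész, "The least possible value at zero of some nonnegative cosine polynomials and equivalent dual problems," *J. Fourier Anal. Appl.*, Kahane special issue, 1995.

[14] F. H. Raab, "Class-E, class-C, and class-F power amplifiers based upon a finite number of harmonics," *IEEE Trans. Microwave Theory Tech.*, vol. 49, 2001.

[15] J. D. Rhodes, "Output universality in maximum efficiency linear power amplifiers," *Int. J. Circuit Theory Appl.*, vol. 31, 2003.

[16] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.
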